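\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\mMTP}{\mathrm{mMTP}_2}
\newcommand{\cmMTP}{\mathrm{cmMTP}_2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{\bfseries Gaussian Dependence Criteria Are Universal\\ for Log-Concave Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

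\begin{abstract}
\noindent
We prove an exact Gaussian representation for covariances under a log-concave law. If $\mu\propto e^{-V}$ has a bounded and uniformly positive definite Hessian, there is a random probability measure $\rho$ with mean $\mu$ such that
\[
\Cov_\mu(f,h)=\E\big[\rho(\nabla f)^\top\rho(\nabla^2V)^{-1}\rho(\nabla h)\big]
\]
for all smooth Lipschitz $f$ and $h$. Similar formulas hold for marginal densities and regression functions. They yield a universality principle. Fix a convex set of precision matrices, and consider the images, under a fixed linear map, of all laws whose Hessians lie in that set. Then multivariate total positivity, its conditional version, association, positive regression dependence, negative association and the reverse-lattice inequality each hold throughout this class if and only if they hold for its Gaussian members. Singular weak limits are included. As applications, we extend Efron's monotonicity theorem from independent variables to all log-concave $\MTP$ vectors, show that any two nonnegative linear combinations of such a vector are jointly totally positive, and obtain a necessary and sufficient criterion for Markov composition through a vector-valued block. We also construct a class of negatively dependent laws that is closed under convolution and truncation.
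\end{abstract}

\section{Introduction}\label{sec:intro}

For a Gaussian vector, the main qualitative notions of dependence can be read off a matrix. The vector is multivariate totally positive of order two ($\MTP$) when its precision matrix has nonpositive off-diagonal entries \cite{KR80a,KR83}. It is associated when its covariances are nonnegative \cite{Pitt}, and negatively associated when they are nonpositive \cite{JDP}. Sums, latent variables and linear conditioning are then handled by linear algebra. Outside the Gaussian family, the main general tool is the calculus of $\MTP$ functions \cite{KR80a,Fallat}. This calculus requires all variables, observed or latent, to be jointly totally positive, and that requirement can fail as soon as two coordinates are added.

Building on \cite{CMS,FW}, Pramanik \cite{Pramanik} recently studied lattice inequalities for general probability measures. He gave matrix criteria in the Gaussian case and a sufficient condition for Markov composition. He asked for comparable matrix criteria in other families, for weaker or maximal composition conditions when the intermediate block is a vector, and for a reverse-lattice theory of negative dependence. We show that, for log-concave models specified by a convex constraint on the Hessian, these questions have a common answer: it is necessary and sufficient to check the Gaussian members of the model.

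Several classical results compare a log-concave law $\mu\propto e^{-V}$ with Gaussian laws. The theorems of Pr\'ekopa \cite{Prekopa} and of Brascamp and Lieb \cite{BL} bound marginal Hessians and covariances in the positive semidefinite order. Ross and Witt Nystr\"om \cite{RWN} extended Pr\'ekopa's theorem to convex Hessian constraints that are monotone in this order. Sign conditions on off-diagonal entries do not have this monotonicity. The Helffer--Sj\"ostrand formula \cite{HS} is exact, but it inverts a differential operator, and it typically gives signs only when that operator satisfies a maximum principle. Representations by random precision matrices are available for Gaussian mixtures \cite{BS}. Efron \cite{Efron} proved that independent log-concave variables are stochastically increasing in their sum, and Saumard and Wellner \cite{SW} gave conditions for dependent pairs. Reverse-lattice inequalities were introduced in \cite{KR80b,BSS} and verified there for particular families, and Kahn and Neiman \cite{KN} proved them for urn counts. Our proof uses the sum and difference of two independent copies, a device familiar from \cite{Lebowitz,Lieb,Carlen}. Gandolfi \cite{Gandolfi} iterated a related folding operation to prove correlation inequalities for discrete measures.

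The first contribution is the identity
\begin{equation}\label{eq:main}
\Cov_\mu(f,h)=\E\big[\rho(\nabla f)^\top H^{-1}\rho(\nabla h)\big],
\qquad H=\rho(\nabla^2V),\qquad \E\rho=\mu ,
\end{equation}
where $\rho(g)=\int g\,d\rho$ and the random probability measure $\rho$ does not depend on $f$ or $h$ (Theorem~\ref{thm:main}). The expression inside the expectation is the covariance of two linear functions of a Gaussian vector with precision matrix $H$. The law $\mu$ need not be a Gaussian mixture, and no product structure is assumed. To our knowledge, \eqref{eq:main} is new. It contains the Brascamp--Lieb variance inequality. It also shows that convex Hessian constraints pass to marginals exactly when they pass to Schur complements (Corollary~\ref{cor:prekopa}).

The second contribution is the universality principle. Let $\K$ be a convex set of positive definite matrices, let $T$ be a matrix, and put $\Sigma_H=TH^{-1}T^\top$. Consider the laws of $TX$, where $X$ has density proportional to $e^{-V}$ and $\nabla^2V$ takes values in $\K$, together with their weak limits. Theorems~\ref{thm:lattice}--\ref{thm:reverse} establish the following equivalences, the first for $T$ of full row rank.
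\begin{center}
\begin{tabular}{ll}
\hline
Property of every law in the model & Condition for all $H\in\K$, $i\ne j$\\
\hline
total positivity; conditional total positivity & $(\Sigma_H^{-1})_{ij}\le0$\\
association; positive regression dependence & $(\Sigma_H)_{ij}\ge0$\\
reverse-lattice inequality; negative association on every box & $(\Sigma_H)_{ij}\le0$\\
\hline
\end{tabular}
\end{center}
Convexity of $\K$ matters: a sign shared by all the matrices $\nabla^2V(x)^{-1}$ need not be shared by the covariance matrix (Example~\ref{ex:convexity}).

The third contribution applies the principle to totally positive vectors. If $X$ is log-concave and $\MTP$, possibly singular, and $a,b$ are nonnegative vectors, then $X$ is stochastically increasing in $a^\top X$, and $(a^\top X,b^\top X)$ is totally positive (Theorem~\ref{thm:efron}). The first statement extends Efron's theorem to dependent variables in every dimension. The second implies that bivariate log-concave totally positive laws are closed under convolution. We also obtain a composition criterion, a correlation decay bound for graphical models, and false discovery rate control.

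Section~\ref{sec:rep} proves the representation. Section~\ref{sec:char} derives the characterizations and closure properties. Section~\ref{sec:struct} treats linear statistics, Markov products and graphical models, and Section~\ref{sec:inference} treats simultaneous testing. Section~\ref{sec:discussion} describes the scope of the results and some open questions.

\section{Gaussian representation of log-concave laws}\label{sec:rep}

This section defines the models, proves \eqref{eq:main}, and deduces the corresponding formulas for marginal and conditional laws.

\subsection{Preliminaries and Hessian models}

Write $[d]=\{1,\dots,d\}$, and let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. For sets, $C\wedge D=\{x\wedge y:x\in C,\ y\in D\}$, and similarly for $C\vee D$. Increasing means coordinatewise nondecreasing. Let $\mathcal P_n$ be the set of symmetric positive definite $n\times n$ matrices, and let $\mathcal S_n\subset\mathcal P_n$ consist of those with nonpositive off-diagonal entries. The set $\mathcal S_n$ is convex, and its members have entrywise nonnegative inverses.

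A nonnegative function $p$ is $\MTP$ if $p(x)p(y)\le p(x\wedge y)p(x\vee y)$. In the terminology of \cite{Pramanik}, a vector $Y$ with law $\nu$ is $\mMTP$ if
\begin{equation}\label{eq:lattice}
\nu(C)\nu(D)\le\nu(C\wedge D)\nu(C\vee D)
\end{equation}
whenever all four sets are Borel. For a partition $(A,B)$ of $[d]$ into nonempty sets, $\cmMTP(Y_B\mid Y_A)$ requires \eqref{eq:lattice} only for products of a Borel subset of $\R^A$ with a lower orthant of $\R^B$. Restricting further to lower orthants of $\R^d$ says that the distribution function is $\MTP$. We use three standard facts.
\begin{enumerate}
\item[(F1)] A positive $C^2$ density $p$ is $\MTP$ if and only if $\partial_i\partial_j\log p\ge0$ for $i\ne j$. A law with an $\MTP$ density is $\mMTP$, and $\mMTP$ is preserved by weak limits \cite{KR80a,CMS}.
\item[(F2)] Products of $\MTP$ functions are $\MTP$, and so are their marginals with respect to a product measure \cite{KR80a}.
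\item[(F3)] Log-concave laws, meaning laws with a log-concave density on some affine subspace, are preserved by products, linear maps and weak limits \cite{Prekopa,Borell}.
\end{enumerate}

The vector $Y$ is \emph{associated} if $\Cov(f(Y),h(Y))\ge0$ for all bounded increasing Borel $f,h$. It is \emph{negatively associated} if this covariance is nonpositive whenever $f$ and $h$ depend on disjoint sets of coordinates. It is \emph{stochastically increasing} in a real variable $S$ if, for every such $f$, some version of $\E[f(Y)\mid S]$ is an increasing function of $S$. It has \emph{positive regression dependence} if it is stochastically increasing in each $Y_i$.

\begin{lemma}\label{lem:test}
In these definitions it suffices to use smooth bounded increasing functions with bounded gradient. All these properties are preserved by weak convergence of the joint laws.
\end{lemma}

\begin{proof}
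A Borel upper set can be approximated in measure by closed upper sets $U=K+[0,\infty)^d$ with $K$ compact. The increasing Lipschitz functions $(1-m\operatorname{dist}(\cdot,U))_+$ converge to $\mathbf 1_U$, and mollification preserves monotonicity. Hence every bounded increasing Borel function is an $L^2$ limit of functions of the stated kind that depend on the same coordinates. This proves the first assertion and the weak closure of both forms of association.

Stochastic increase in $S$ is equivalent to
\[
\E[f(Y)u(S)]\,\E[v(S)]\le \E[f(Y)v(S)]\,\E[u(S)]
\]
for all such smooth $f$ and all continuous compactly supported $u,v\ge0$ with the support of $u$ to the left of that of $v$. Necessity is clear. Conversely, the inequality extends by approximation to bounded increasing Borel $f$ and to indicators of disjoint ordered intervals. The conditional expectations of $f(Y)$ given the dyadic discretizations of $S$ are therefore increasing, and martingale convergence gives an increasing version. The displayed inequality passes to weak limits.
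\end{proof}

\begin{definition}[Hessian model]\label{def:model}
A function $V\in C^2(\R^n)$ is \emph{regular} if $\alpha I\preceq\nabla^2V\preceq\beta I$ everywhere, for some $0<\alpha\le\beta<\infty$. Let $\mu_V$ be the law with density proportional to $e^{-V}$. For a convex set $\K\subset\mathcal P_n$ and a $d\times n$ matrix $T$, the model $\M(\K,T)$ is the weak closure of the set of laws of $TX$, where $X\sim\mu_V$, $V$ is regular, and $\nabla^2V(x)\in\K$ for all $x$. We write
\[
\Sigma_H:=TH^{-1}T^\top,\qquad H\in\mathcal P_n .
\]
\end{definition}

The model contains $N(0,\Sigma_H)$ for every $H\in\K$. The constants $\alpha,\beta$ may depend on $V$, so the closure allows hard constraints and singular laws. The following case is used repeatedly.

\begin{lemma}\label{lem:smoothing}
The model $\M(\mathcal S_n,I)$ is the set of all log-concave $\mMTP$ laws on $\R^n$. In particular, products of such laws are again log-concave and $\mMTP$.
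\end{lemma}

\begin{proof}
Every member of the model is log-concave and $\mMTP$ by (F1) and (F3). Conversely, let $\mu$ have both properties. Let $\phi_\varepsilon$ be the $N(0,\varepsilon I)$ density and put $p_\varepsilon=\phi_\varepsilon*\mu$. Differentiation shows that $-\nabla^2\log p_\varepsilon$ equals $\varepsilon^{-1}I$ minus a positive multiple of a covariance matrix. Together with (F3), this gives $0\preceq-\nabla^2\log p_\varepsilon\preceq\varepsilon^{-1}I$.

For $y\in k^{-1}\mathbb Z^n$ let $Q_y=y+[0,1/k)^n$. Since $Q_y\wedge Q_z=Q_{y\wedge z}$ and $Q_y\vee Q_z=Q_{y\vee z}$, the function $y\mapsto\mu(Q_y)$ is $\MTP$. By (F2), so is $x\mapsto\sum_y\phi_\varepsilon(x-y)\mu(Q_y)$. Letting $k\to\infty$ shows that $p_\varepsilon$ is $\MTP$. Thus $V_\varepsilon=-\log p_\varepsilon+\varepsilon|x|^2/2$ is regular with Hessian in $\mathcal S_n$, and $\mu_{V_\varepsilon}\Rightarrow\mu$ as $\varepsilon\downarrow0$. The last assertion follows by taking products of the approximating laws.
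\end{proof}

\subsection{The covariance representation}

The proof replaces a law by the conditional law of the normalized difference of two independent copies, given their midpoint. This step preserves covariances on average, and it replaces gradients and Hessians by their averages over two points. Under repetition the potential becomes quadratic and the test functions become linear.

\begin{theorem}[Covariance representation]\label{thm:main}
Let $V$ be regular and $\mu=\mu_V$. There is a random probability measure $\rho$ on $\R^n$ with $\E\rho=\mu$ such that, with $H=\rho(\nabla^2V)$,
\[
\Cov_\mu(f,h)=\E\big[\rho(\nabla f)^\top H^{-1}\rho(\nabla h)\big]
\]
for all $f,h\in C^1(\R^n)$ with bounded gradients. The matrix $H$ belongs to every convex set that contains all values of $\nabla^2V$.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Put $V_0=V$, $f_0=f$, $h_0=h$ and $\rho_{0,z}=\delta_z$ for $z\in\R^n$. We construct random vectors $M_0,M_1,\dots$ and write $\mathcal F_k=\sigma(M_0,\dots,M_{k-1})$. Given $\mathcal F_k$, let $\mu_k\propto e^{-V_k}$, draw $X_k,X_k'$ independently from $\mu_k$, and set
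\[
M_k=\frac{X_k+X_k'}2,\qquad Z_k=\frac{X_k-X_k'}{\sqrt2}.
\]
With the abbreviation $z^\pm=M_k\pm z/\sqrt2$, define
\begin{equation}\label{eq:fold}
\begin{gathered}
V_{k+1}(z)=V_k(z^+)+V_k(z^-),\qquad
f_{k+1}(z)=\frac{f_k(z^+)-f_k(z^-)}{\sqrt2},\\
\rho_{k+1,z}=\tfrac12\big(\rho_{k,z^+}+\rho_{k,z^-}\big).
\end{gathered}
\end{equation}
Define $h_{k+1}$ in the same way as $f_{k+1}$. The law of the sequence $(M_k)$ depends only on $V$. The chain rule and induction give
\begin{equation}\label{eq:derivatives}
\nabla^2V_k(z)=\rho_{k,z}(\nabla^2V),\qquad
\nabla f_k(z)=\rho_{k,z}(\nabla f),\qquad
\nabla h_k(z)=\rho_{k,z}(\nabla h).
\end{equation}
In particular each $V_k$ is regular with the same $\alpha,\beta$, so the construction is well defined.

For $k\ge1$ the function $V_k$ is even and $f_k,h_k$ are odd. Hence $\nabla V_k(0)=0$ and $z^\top\nabla V_k(z)\ge\alpha|z|^2$. Integration by parts gives $\int z^\top\nabla V_k(z)\,\mu_k(dz)=n$. Therefore
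\begin{equation}\label{eq:bounds}
\int|z|^2\mu_k(dz)\le\frac n\alpha,\qquad
|f_k(z)|\le\|\nabla f\|_\infty|z|,\qquad
|h_k(z)|\le\|\nabla h\|_\infty|z|\qquad(k\ge1).
\end{equation}

\emph{Step 2: two conserved quantities.} We have $X_k=M_k+Z_k/\sqrt2$ and $X_k'=M_k-Z_k/\sqrt2$. Given $\mathcal F_k$, the pair $(M_k,Z_k)$ thus has density proportional to
\[
(m,z)\longmapsto\exp\{-V_k(m+z/\sqrt2)-V_k(m-z/\sqrt2)\}.
\]
So the conditional law of $Z_k$ given $\mathcal F_{k+1}$ is $\mu_{k+1}$. Under this law the odd functions $f_{k+1},h_{k+1}$ have mean zero. It follows that
\begin{align*}
\Cov_{\mu_k}(f_k,h_k)
&=\tfrac12\E\big[(f_k(X_k)-f_k(X_k'))(h_k(X_k)-h_k(X_k'))\mid\mathcal F_k\big]\\
&=\E\big[f_{k+1}(Z_k)h_{k+1}(Z_k)\mid\mathcal F_k\big]
=\E\big[\Cov_{\mu_{k+1}}(f_{k+1},h_{k+1})\mid\mathcal F_k\big].
\end{align*}
Similarly, for bounded continuous $g$,
\[
\E\Big[\int\rho_{k+1,z}(g)\,\mu_{k+1}(dz)\Bigm|\mathcal F_k\Big]
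=\tfrac12\E\big[\rho_{k,X_k}(g)+\rho_{k,X_k'}(g)\mid\mathcal F_k\big]
=\int\rho_{k,z}(g)\,\mu_k(dz).
\]
Hence, for every $k\ge1$,
\begin{equation}\label{eq:conserved}
\Cov_\mu(f,h)=\E\int f_kh_k\,d\mu_k,\qquad
\mu(g)=\E\int\rho_{k,z}(g)\,\mu_k(dz).
\end{equation}

\emph{Step 3: the limiting measure.} Let $\epsilon_1,\epsilon_2,\dots$ be independent fair signs, independent of $(M_j)$. By induction from \eqref{eq:fold}, for $k\ge1$ the measure $\rho_{k,z}$ is the conditional law, given $(M_j)$, of
\[
M_0+\sum_{j=1}^{k-1}2^{-j/2}\epsilon_jM_j+2^{-k/2}\epsilon_kz .
\]
By \eqref{eq:bounds}, $\E|M_j|\le\sqrt{n/\alpha}$ for $j\ge1$. Thus $\sum_j2^{-j/2}|M_j|<\infty$ almost surely. On this event let $\rho$ be the conditional law, given $(M_j)$, of
\begin{equation}\label{eq:rho}
M_0+\sum_{j\ge1}2^{-j/2}\epsilon_jM_j .
\end{equation}
On the same event, $\rho_{k,z}\Rightarrow\rho$ for every $z\in\R^n$.

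\emph{Step 4: passage to the limit.} Fix a realization in this event. The functions $\nabla^2V$, $\nabla f$ and $\nabla h$ are bounded and continuous. By \eqref{eq:derivatives} and bounded convergence, for every $z$,
\begin{align*}
V_k(z)-V_k(0)&=\int_0^1(1-t)\,z^\top\rho_{k,tz}(\nabla^2V)\,z\,dt\longrightarrow\tfrac12z^\top Hz,\\
f_k(z)&=\int_0^1\rho_{k,tz}(\nabla f)^\top z\,dt\longrightarrow\rho(\nabla f)^\top z,
\end{align*}
and likewise for $h_k$. Moreover $\alpha|z|^2/2\le V_k(z)-V_k(0)\le\beta|z|^2/2$. The densities of $\mu_k$ are therefore bounded by $(\beta/2\pi)^{n/2}e^{-\alpha|z|^2/2}$ and converge pointwise to the $N(0,H^{-1})$ density. Dominated convergence and \eqref{eq:bounds} give
\[
\int f_kh_k\,d\mu_k\longrightarrow\rho(\nabla f)^\top H^{-1}\rho(\nabla h),\qquad
\int\rho_{k,z}(g)\,\mu_k(dz)\longrightarrow\rho(g).
\]
The two sequences are bounded by the constants $\|\nabla f\|_\infty\|\nabla h\|_\infty n/\alpha$ and $\|g\|_\infty$. We may thus let $k\to\infty$ in \eqref{eq:conserved}, which proves the covariance formula and $\E\rho=\mu$. Finally, the mean of a bounded random element of a finite-dimensional convex set belongs to that set. This gives the assertion about $H$.
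\end{proof}

\begin{remark}
(i) The map $(a,H)\mapsto a^\top H^{-1}a$ is jointly convex. Jensen's inequality, applied to $\E$ and to $\rho$ respectively, gives
\[
\mu(\nabla f)^\top\mu(\nabla^2V)^{-1}\mu(\nabla f)\le\Var_\mu(f)\le\mu\big(\nabla f^\top(\nabla^2V)^{-1}\nabla f\big).
\]
These are the Cram\'er--Rao and Brascamp--Lieb inequalities.

(ii) For the standard Gaussian law, the $M_j$ are independent $N(0,I/2)$ vectors. Two copies of \eqref{eq:rho} with the same $M_j$ and independent signs are, given the signs, jointly Gaussian, and their correlation is uniformly distributed on $[0,1]$. In this case Theorem~\ref{thm:main} is the classical Gaussian interpolation identity \cite{HPS}.
\end{remark}

The average $\rho(\nabla^2V)$ cannot be replaced by the Hessian at a random point.

\begin{example}\label{ex:convexity}
Let $c=e^{-3}/2$ and $V(x)=|x|^2/2+\varepsilon w(x)+\varepsilon^2r(x)$ on $\R^3$, where
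\[
w=(\sin x_1+\sin x_2)\sin x_3,\qquad r=\sin x_1\sin x_2\cos^2x_3-cx_1x_2 .
\]
For small $\varepsilon$, this potential is regular and even. Writing $V_{ij}=\partial_i\partial_jV$, we have, uniformly in $x$,
\[
(\nabla^2V(x)^{-1})_{12}=\frac{V_{13}V_{23}-V_{12}V_{33}}{\det\nabla^2V}=c\varepsilon^2+O(\varepsilon^3).
\]
Let $\gamma$ be the standard Gaussian law. Then $\gamma(x_1x_2w)=0$, $\gamma(x_1\sin x_1)=e^{-1/2}$ and $\gamma(\cos2x_3)=e^{-2}$. Expanding the density gives
\[
\Cov_{\mu_V}(x_1,x_2)=\varepsilon^2\gamma\big(x_1x_2(w^2/2-r)\big)+O(\varepsilon^3)
=(c-e^{-3})\varepsilon^2+O(\varepsilon^3).
\]
For small $\varepsilon>0$ the covariance is negative, although the corresponding entry of every inverse Hessian is positive.
\end{example}

\subsection{Marginal and conditional laws}

If $X$ is Gaussian with precision matrix $H$, then $TX$ has precision matrix $\Sigma_H^{-1}$, and the regression matrix of $X$ on $TX$ is $H^{-1}T^\top\Sigma_H^{-1}$. Both formulas remain true on average.

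\begin{theorem}\label{thm:marginal}
Let $V$ be regular, $X\sim\mu_V$, and let $T$ be a $d\times n$ matrix of rank $d$. Let $p$ be the density of $TX$. For each $y\in\R^d$ there is a random probability measure $\rho$ on $\{x:Tx=y\}$ such that, with $H=\rho(\nabla^2V)$,
\begin{align}
-\nabla^2\log p(y)&=\E\big[\Sigma_H^{-1}\big],\label{eq:marginal}\\
\nabla_y\,\E[f(X)\mid TX=y]&=\E\big[\Sigma_H^{-1}TH^{-1}\rho(\nabla f)\big]\label{eq:regression}
\end{align}
for every $f\in C^1(\R^n)$ with bounded gradient.
\end{theorem}

\begin{proof}
An invertible change of variables $x=L\tilde x$ replaces $H$, $T$ and $\nabla f$ by $L^\top HL$, $TL$ and $L^\top\nabla f$. This leaves both formulas unchanged. We may therefore write $x=(y,z)$ and $Tx=y$. If $d=n$, take $\rho=\delta_y$.

Otherwise $V(y,\cdot)$ is regular and defines the conditional law $\mu^y$ of $z$. Since $e^{-V}$ has Gaussian decay, $\nabla V$ grows at most linearly and $\nabla^2V$ is bounded, we may differentiate under the integral sign. Thus $p$ is positive and $C^2$, and
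\begin{align*}
-\nabla^2\log p(y)&=\mu^y(\nabla^2_{yy}V)-\Cov_{\mu^y}(\nabla_yV,\nabla_yV),\\
\nabla_y\,\mu^y(f)&=\mu^y(\nabla_yf)-\Cov_{\mu^y}(\nabla_yV,f).
\end{align*}
Apply Theorem~\ref{thm:main} to $\mu^y$, and regard its random measure as a measure on $\{y\}\times\R^{n-d}$. The components of $\nabla_yV(y,\cdot)$ are $C^1$ with bounded gradients. Since $\E\rho=\mu^y$, the two right-hand sides equal
\[
\E\big[H_{yy}-H_{yz}H_{zz}^{-1}H_{zy}\big]\quad\text{and}\quad
\E\big[\rho(\nabla_yf)-H_{yz}H_{zz}^{-1}\rho(\nabla_zf)\big].
\]
By block inversion, $\Sigma_H^{-1}=H_{yy}-H_{yz}H_{zz}^{-1}H_{zy}$ and $\Sigma_H^{-1}TH^{-1}=(I,\,-H_{yz}H_{zz}^{-1})$.
\end{proof}

\begin{corollary}[Marginalization principle]\label{cor:prekopa}
Let $\K\subset\mathcal P_n$ be convex, let $\mathcal L$ be a convex set of symmetric $d\times d$ matrices, and let $T$ have rank $d$. The following are equivalent:
\begin{enumerate}
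\item[(i)] $\Sigma_H^{-1}\in\mathcal L$ for every $H\in\K$;
\item[(ii)] for every regular $V$ with Hessian in $\K$, the density $p$ of $TX$, $X\sim\mu_V$, satisfies $-\nabla^2\log p\in\mathcal L$ everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
In \eqref{eq:marginal} we have $H\in\K$, so (i) and the convexity of $\mathcal L$ give (ii). Quadratic potentials give the converse.
\end{proof}

For regular potentials, the choice $\K=\mathcal P_n$, $\mathcal L=\mathcal P_d$ gives Pr\'ekopa's theorem. The choice $\K=\mathcal S_n$, $\mathcal L=\mathcal S_d$, with $T$ a coordinate projection, gives the marginal stability of $\MTP$.

\section{Characterizations and closure properties}\label{sec:char}

We now prove the three equivalences stated in the introduction. Throughout this section, $\K\subset\mathcal P_n$ is convex, $T$ is a $d\times n$ matrix, and $d\ge2$.

\subsection{Lattice inequalities}

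For Gaussian laws, the weakest form of \eqref{eq:lattice} already implies the strongest.

\begin{lemma}\label{lem:gaussian}
If $K\in\mathcal P_d$ and the distribution function $F$ of $N(0,K^{-1})$ is $\MTP$, then $K\in\mathcal S_d$.
\end{lemma}

\begin{proof}
Let $\phi$ be the density and $Q(z)=z^\top Kz/2$. The set $O$ of all $z$ for which every coordinate of $Kz$ is negative is open and nonempty. For $z\in O$ and $t>0$,
\[
F(tz)=e^{-t^2Q(z)}\int_{u\le0}e^{-tu^\top Kz}\phi(u)\,du .
\]
The integral lies between $e^{-t\|Kz\|_1}\int_{[-1,0]^d}\phi$ and $1$. Hence $t^{-2}\log F(tz)\to-Q(z)$ as $t\to\infty$. For $i\ne j$ and small $s>0$, apply the $\MTP$ inequality at $t(z+se_i)$ and $t(z+se_j)$. In the limit,
\[
s^2K_{ij}=Q(z)+Q(z+se_i+se_j)-Q(z+se_i)-Q(z+se_j)\le0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lattice}
Let $T$ have rank $d$, and fix a partition $(A,B)$ of $[d]$ into nonempty sets. The following are equivalent:
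\begin{enumerate}
\item[(i)] $\Sigma_H^{-1}\in\mathcal S_d$ for every $H\in\K$;
\item[(ii)] every law in $\M(\K,T)$ is $\mMTP$;
\item[(iii)] every law in $\M(\K,T)$ satisfies $\cmMTP(Y_B\mid Y_A)$;
\item[(iv)] every law in $\M(\K,T)$ has an $\MTP$ distribution function.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), Corollary~\ref{cor:prekopa} with $\mathcal L=\mathcal S_d$ shows that $TX$ has an $\MTP$ density whenever $V$ is regular with Hessian in $\K$. Fact (F1) gives (ii). The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) only restrict the sets in \eqref{eq:lattice}. Lemma~\ref{lem:gaussian}, applied to $N(0,\Sigma_H)$, gives (iv)$\Rightarrow$(i).
\end{proof}

\subsection{Association and regression dependence}

The next result extends Pitt's theorem \cite{Pitt}. It places no sign condition on the Hessian itself.

\begin{theorem}\label{thm:association}
The following are equivalent:
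\begin{enumerate}
\item[(i)] $\Sigma_H$ is entrywise nonnegative for every $H\in\K$;
\item[(ii)] every law in $\M(\K,T)$ is associated;
\item[(iii)] every law in $\M(\K,T)$ has positive regression dependence.
\end{enumerate}
\end{theorem}

\begin{proof}
Either (ii) or (iii) forces $N(0,\Sigma_H)$ to have nonnegative covariances, which is (i). Assume (i). By Lemma~\ref{lem:test}, it suffices to consider $Y=TX$ with $X\sim\mu_V$ as in Definition~\ref{def:model}, and smooth increasing $f,h$ with bounded gradients. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:image}
\Cov(f(Y),h(Y))=\E\sum_{i,j}(\Sigma_H)_{ij}\,\rho\big((\partial_if)\circ T\big)\,\rho\big((\partial_jh)\circ T\big),\qquad H\in\K .
\end{equation}
Every term is nonnegative, which proves (ii).

For (iii), fix $i$. If the $i$th row of $T$ vanishes, there is nothing to prove. Otherwise apply \eqref{eq:regression} to that row and to the function $f\circ T$. With the random measure that Theorem~\ref{thm:marginal} provides at the point $s$,
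\[
\frac d{ds}\E[f(Y)\mid Y_i=s]=\E\sum_j\frac{(\Sigma_H)_{ij}}{(\Sigma_H)_{ii}}\,\rho\big((\partial_jf)\circ T\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Reverse-lattice inequalities}

One cannot usefully reverse \eqref{eq:lattice} for all sets, since the reversed inequality already fails for nested intervals under a uniform law. A \emph{box} is a product of nonempty closed intervals, possibly unbounded. Two such intervals are \emph{comparable} if their left endpoints and their right endpoints are weakly ordered in the same direction. The following definition is a density-free form of the reverse-rule conditions in \cite{KR80b,BSS}.

\begin{definition}\label{def:reverse}
A law $\nu$ on $\R^d$ satisfies the \emph{reverse-lattice inequality} if
\[
\nu(C)\nu(D)\ge\nu(C\wedge D)\nu(C\vee D)
\]
for all boxes $C,D$ whose $i$th sides are comparable for every $i$.
\end{definition}

This covers any two lower orthants, any two upper orthants, and any two translates of one box.

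\begin{theorem}\label{thm:reverse}
The following are equivalent:
\begin{enumerate}
\item[(i)] $(\Sigma_H)_{ij}\le0$ for all $i\ne j$ and $H\in\K$;
\item[(ii)] every law in $\M(\K,T)$ satisfies the reverse-lattice inequality;
\item[(iii)] every law in $\M(\K,T)$, conditioned on any box of positive probability, is negatively associated.
\end{enumerate}
\end{theorem}

\begin{proof}
For $Y\sim N(0,\Sigma_H)$ and $i\ne j$, either (ii) or (iii) gives $\mathbb P(Y_i\le0,Y_j\le0)\le\mathbb P(Y_i\le0)\mathbb P(Y_j\le0)$. This implies (i). Now assume (i).

\emph{Step 1: enlarging the model.} The set
\[
\K'=\{H+T^\top\Lambda T:\ H\in\K,\ \Lambda\text{ diagonal and nonnegative}\}
\]
is convex. For invertible $\Lambda$, Woodbury's identity gives
\[
\Sigma_{H+T^\top\Lambda T}=\Sigma_H-\Sigma_H(\Sigma_H+\Lambda^{-1})^{-1}\Sigma_H
=\Lambda^{-1}-\Lambda^{-1}(\Sigma_H+\Lambda^{-1})^{-1}\Lambda^{-1}.
\]
Since $\Sigma_H+\Lambda^{-1}\in\mathcal S_d$, the off-diagonal entries are nonpositive. By continuity, $\K'$ satisfies (i). If $f$ and $h$ depend on disjoint coordinates, only terms with $i\ne j$ remain in \eqref{eq:image}. By Lemma~\ref{lem:test}, every law in $\M(\K',T)$ is negatively associated.

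\emph{Step 2: reweighting.} Let $\nu\in\M(\K,T)$, and let $\psi_1,\dots,\psi_d$ be nonnegative convex $C^2$ functions on $\R$ with bounded second derivatives. Then the law proportional to $e^{-\sum_i\psi_i(y_i)}\nu(dy)$ belongs to $\M(\K',T)$. Indeed, reweighting replaces a regular potential $V$ by the regular potential $V+\sum_i\psi_i((Tx)_i)$, whose Hessian lies in $\K'$. It also commutes with weak limits, because the weight is positive, bounded and continuous.

Fix a convex $C^2$ function $\theta\ge0$ that vanishes exactly on $(-\infty,0]$ and has $\theta',\theta''$ bounded. For a box with endpoints $a_i\le b_i$, take
\[
\psi_i(y)=m\{\theta(a_i-y)+\theta(y-b_i)\},
\]
omitting terms with infinite endpoints. If the box has positive probability, the reweighted laws converge as $m\to\infty$ to $\nu$ conditioned on the box. This conditional law therefore lies in $\M(\K',T)$, which proves (iii).

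\emph{Step 3: moving the sides.} By truncating infinite endpoints, it suffices to prove (ii) for bounded boxes. Write $C\wedge D=\prod_i[a_i,b_i]$ and $C\vee D=\prod_i[a_i+u_i,b_i+v_i]$, where $u_i,v_i\ge0$. For $t\in[0,1]^d$, put
\[
\psi_i(y,t_i)=m\{\theta(a_i+t_iu_i-y)+\theta(y-b_i-t_iv_i)\},\qquad
G(t)=\int e^{-\sum_i\psi_i(y_i,t_i)}\nu(dy).
\]
The function
\[
-\partial_{t_i}\psi_i(y,t_i)=m\{v_i\theta'(y-b_i-t_iv_i)-u_i\theta'(a_i+t_iu_i-y)\}
\]
is bounded and increasing in $y$. For $i\ne j$, the derivative $\partial_{t_i}\partial_{t_j}\log G$ is the covariance of the $i$th and $j$th of these functions under the reweighted law. It is nonpositive by Steps 1 and 2. Hence $\log G$ is submodular, and for every $S\subset[d]$,
\[
G(\mathbf 1_S)\,G(\mathbf 1_{S^c})\ge G(0)\,G(\mathbf 1_{[d]}).
\]
By comparability, we can choose $S$ so that $t=\mathbf 1_S$ gives the endpoints of $C$ and $t=\mathbf 1_{S^c}$ gives those of $D$. Letting $m\to\infty$ proves (ii).
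\end{proof}

In particular, a Gaussian law satisfies the reverse-lattice inequality exactly when its covariances are nonpositive. The analogous inequality for urn counts and translates of a box is Corollary~5 of \cite{KN}. Condition (i) is also stable under several operations.

\begin{corollary}[Closure properties]\label{cor:closure}
Let $\mathcal N$ be the union of all models that satisfy Theorem~\ref{thm:reverse}(i). Then $\mathcal N$ is closed under convolution, under conditioning on boxes of positive probability, and under passing to sums over disjoint groups of coordinates, which includes marginalization.
\end{corollary}

\begin{proof}
For convolution, use block-diagonal matrices $H_1\oplus H_2$ and the map $(T_1,T_2)$. The matrices $\Sigma_H$ then add. Conditioning was treated in Step 2 above. Grouping replaces $T$ by $BT$, where $B$ is a zero-one matrix whose rows have disjoint supports. Each off-diagonal entry of $B\Sigma_HB^\top$ is a sum of off-diagonal entries of $\Sigma_H$.
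\end{proof}

\begin{example}
To each edge $e=\{i,j\}$ of a graph on $[d]$, attach a log-concave pair $(\xi_{e,i},\xi_{e,j})$ such that $(\xi_{e,i},-\xi_{e,j})$ is $\mMTP$. Let different pairs be independent, and put $Y_i=\sum_{e\ni i}\xi_{e,i}$. By Lemma~\ref{lem:smoothing}, each pair, padded with zeros, has its law in $\mathcal N$. Hence $Y$ satisfies the reverse-lattice inequality and is negatively associated on every box.
\end{example}

\section{Structural consequences}\label{sec:struct}

This section treats sums, conditioning on sums, and Markov structures whose full joint law need not be totally positive.

\subsection{Linear statistics of totally positive vectors}

\begin{theorem}\label{thm:efron}
Let $X$ be a log-concave $\mMTP$ vector in $\R^n$, possibly singular.
\begin{enumerate}
\item[(i)] For every $a\in[0,\infty)^n$, the vector $X$ is stochastically increasing in $a^\top X$.
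\item[(ii)] For all $a,b\in[0,\infty)^n$, the pair $(a^\top X,b^\top X)$ is $\mMTP$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:smoothing}, the law of $TX$ belongs to $\M(\mathcal S_n,T)$ for every $T$. If $T$ is entrywise nonnegative, so is $\Sigma_H=TH^{-1}T^\top$ for every $H\in\mathcal S_n$.

For (i), apply Theorem~\ref{thm:association} to the map $Tx=(a^\top x,x)$.

For (ii), suppose first that $a,b$ are linearly independent, and let $Tx=(a^\top x,b^\top x)$. A positive definite $2\times2$ matrix with nonnegative off-diagonal entry has its inverse in $\mathcal S_2$, so Theorem~\ref{thm:lattice} applies. In general, append two independent standard normal variables $Z_1,Z_2$ to $X$, as Lemma~\ref{lem:smoothing} allows. The first case applies to $(a^\top X+\varepsilon Z_1,b^\top X+\varepsilon Z_2)$. Let $\varepsilon\downarrow0$ and use (F1).
\end{proof}

For independent coordinates, part (i) is Efron's theorem \cite{Efron}. Part (ii) has the following consequence.

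\begin{corollary}\label{cor:convolution}
The sum of two independent bivariate log-concave $\mMTP$ vectors is log-concave and $\mMTP$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:efron}(ii) and (F3) to their concatenation in $\R^4$.
\end{proof}

\begin{remark}
Log-concavity cannot be dropped from Theorem~\ref{thm:efron}. If $X_1,X_2$ are independent and uniform on $\{0,2\}$ and $\{0,3\}$, then $X_1=2$ when the sum is $2$, while $X_1=0$ when the sum is $3$. Part (ii) also fails for three linear combinations. For independent standard normal $Z_i$, the precision matrix of $(Z_1,Z_2,Z_1+Z_2+Z_3)$ has $(1,2)$ entry equal to $1$. This vector is the sum of the independent $\mMTP$ vectors $(Z_1,0,Z_1)$ and $(0,Z_2,Z_2+Z_3)$, so Corollary~\ref{cor:convolution} fails in dimension three.
\end{remark}

\begin{example}[Interfaces with prescribed volume]
Let $X$ have density proportional to
\[
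\exp\Big\{-\sum_{i<j}U_{ij}(x_i-x_j)-\sum_iW_i(x_i)\Big\},
\]
where the functions $U_{ij}$ and $W_i$ are convex and may take the value $+\infty$. This density is log-concave and $\MTP$. By Theorem~\ref{thm:efron}(i), the whole configuration is stochastically increasing in its volume $\sum_iX_i$. This covers convex gradient interfaces above a hard wall on any finite graph, and the uniform law on the order polytope of any finite partially ordered set.
\end{example}

\subsection{Markov products and graphical models}

Let $A,B,C$ be disjoint nonempty index sets and $E=A\cup C$. Consider densities
\begin{equation}\label{eq:markov}
p(x)\propto\exp\{-V_1(x_A,x_B)-V_2(x_B,x_C)\},
\end{equation}
for which $X_A$ and $X_C$ are conditionally independent given $X_B$. Let $\K_1$ and $\K_2$ be convex sets of symmetric matrices indexed by $A\cup B$ and $B\cup C$. Pad them with zeros, and assume that $\K=\K_1+\K_2$ consists of positive definite matrices. Call \eqref{eq:markov} \emph{admissible} if $V_1,V_2$ are $C^2$ with Hessians in $\K_1,\K_2$ and $V_1+V_2$ is regular.

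\begin{corollary}[Markov composition]\label{cor:markov}
The property $\cmMTP(X_C\mid X_A)$ holds for every admissible density if and only if
\[
H_{EE}-H_{EB}H_{BB}^{-1}H_{BE}
\]
has nonpositive off-diagonal entries for every $H\in\K$. In that case $(X_A,X_C)$ is $\mMTP$ for all admissible densities and their weak limits.
\end{corollary}

\begin{proof}
If $T$ is the projection on the coordinates in $E$, the displayed matrix is $\Sigma_H^{-1}$. Sufficiency and the last assertion follow from Theorem~\ref{thm:lattice}. Each $N(0,H^{-1})$ with $H\in\K$ is admissible, so necessity follows from Lemma~\ref{lem:gaussian}.
\end{proof}

Unlike \cite[Theorem~4.1]{Pramanik}, this criterion does not require lattice positivity of the individual kernels.

\begin{example}
Let $(X_0,X_1,X_2)$ be log-concave and $\mMTP$, and let $X_3=X_1+X_2+Z$ with $Z$ an independent standard normal variable. The second kernel has conditional distribution function $\Phi(x_3-x_1-x_2)$. This is strictly log-submodular in $(x_1,x_2)$, so the composition hypothesis of \cite{Pramanik} fails. Nevertheless $(X_0,X_3)$ is $\mMTP$, by Theorem~\ref{thm:efron}(ii) applied to $(X_0,X_1,X_2,Z)$.
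\end{example}

Because $\E\rho=\mu$, quantitative Gaussian bounds transfer as well. The next result carries the bound of Demko, Moss and Smith \cite{DMS} over to log-concave graphical models with the same constants.

\begin{proposition}\label{prop:decay}
Let $V$ be regular with constants $\alpha<\beta$, and put $\kappa=\beta/\alpha$. Suppose $\partial_i\partial_jV\equiv0$ whenever $i\ne j$ are not adjacent in a graph on $[n]$. Let $f,h$ be $C^1$ with bounded gradients, and suppose they depend on coordinate sets $S,U$ at graph distance at least $r\ge1$. Then, for conjugate exponents $p,q\in[1,\infty]$,
\[
|\Cov_{\mu_V}(f,h)|\le\frac{(1+\sqrt\kappa)^2}{2\beta}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{r}\,\|\nabla f\|_{L^p(\mu_V)}\|\nabla h\|_{L^q(\mu_V)} .
\]
\end{proposition}

\begin{proof}
Let $c_r$ be the constant on the right. There is a polynomial $P$ of degree at most $r-1$ with $|t^{-1}-P(t)|\le c_r$ on $[\alpha,\beta]$; see \cite{DMS}. The matrix $H$ of Theorem~\ref{thm:main} has spectrum in $[\alpha,\beta]$ and vanishes at nonadjacent pairs. Hence $P(H)_{SU}=0$, and $(H^{-1})_{SU}$ has operator norm at most $c_r$. The absolute covariance is thus at most $c_r\,\E[\rho(|\nabla f|)\rho(|\nabla h|)]$. H\"older's and Jensen's inequalities, with $\E\rho=\mu_V$, finish the proof.
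\end{proof}

\section{Simultaneous inference}\label{sec:inference}

Benjamini and Yekutieli \cite[Theorem~1.2]{BY} proved the following. Suppose $d_0$ of $d$ null hypotheses are true, their $p$-values are uniform, and the vector of all $p$-values is stochastically increasing in each true null $p$-value. Then the Benjamini--Hochberg procedure at level $q$ has false discovery rate at most $qd_0/d$. Their leading example is a one-sided Gaussian location model with nonnegative correlations. Theorem~\ref{thm:association} extends that example.

\begin{corollary}\label{cor:fdr}
Observe $Y=\vartheta+\xi$, where $\vartheta\in[0,\infty)^d$ and $\xi$ has known continuous marginal distribution functions $F_i$. Suppose the law of $\xi$ belongs to a model $\M(\K,T)$ in which every $\Sigma_H$ is entrywise nonnegative. Test $\vartheta_i=0$ with the $p$-value $P_i=1-F_i(Y_i)$. Then the Benjamini--Hochberg procedure at level $q$ has false discovery rate at most $qd_0/d$. This holds in particular if $\xi=TX$, where $T$ is entrywise nonnegative and $X$ is log-concave and $\mMTP$.
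\end{corollary}

\begin{proof}
By Theorem~\ref{thm:association}, $Y$ is stochastically increasing in each $Y_i$. An increasing function of $(P_1,\dots,P_d)$ is a decreasing function of $Y$. If $\vartheta_i=0$, then $P_i$ is uniform and $Y_i=F_i^{-1}(1-P_i)$ almost surely. The vector of $p$-values is therefore stochastically increasing in $P_i$, and the cited theorem applies. The last assertion follows from Lemma~\ref{lem:smoothing}.
\end{proof}

For example, the test statistics may be overlapping local averages of a log-concave $\MTP$ noise field. Such averages need not be jointly $\MTP$.

\section{Discussion}\label{sec:discussion}

\noindent\textit{Main findings and implications.}
Under a regular log-concave law, covariances, marginal Hessians and regression gradients are exact averages of their Gaussian counterparts. The precision matrices that occur lie in the convex hull of the Hessians of the potential. Each dependence question in Section~\ref{sec:char} thereby reduces to a sign condition on a convex set of matrices. This gives matrix criteria, a composition criterion and a reverse-lattice theory of the kinds requested in \cite{Pramanik}. The scope has two limits. The laws must be log-concave, up to strictly increasing changes of the observed coordinates, which do not affect these dependence properties. In addition, the criteria are necessary for a model as a whole, and an individual law may have a dependence property even when the convex hull of its Hessians fails the criterion.

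\medskip
\noindent\textit{Further directions.}
It would be useful to describe the maximal convex sets of precision matrices whose inverses are entrywise nonnegative, or have nonpositive off-diagonal entries. Theorems~\ref{thm:association} and~\ref{thm:reverse} turn each such set into a nonparametric dependence class. A second problem is to find a version of Theorem~\ref{thm:main} for general interacting potentials on $\mathbb Z^n$; discrete log-concavity results for totally unimodular polytopes were recently obtained in \cite{LY}. Finally, Example~\ref{ex:convexity} shows that some averaging of Hessians is unavoidable. Finer information on the law of $\rho$ could give criteria for individual distributions that use less than the full convex hull.

\subsection*{Data availability}
This paper uses no data.

\end{document}
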